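# A Short Proof of Convergence for the Adaptive Exchange Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

The adaptive exchange (AEX) algorithm of Liang, Jin, Song and Liu samples a posterior whose likelihood has an intractable normalizing constant. We give a short, self-contained proof of its convergence theorem. The assumptions are a compact parameter space, a bounded prior, an unnormalized likelihood that is continuous in the parameter and bounded away from 0 and ∞, nonincreasing square-summable gains, a Doeblin condition on the auxiliary kernels, and an irreducible exchange kernel with a locally positive proposal. All of these follow from the original hypotheses. The proof uses neither convergence of the adaptive weights nor general adaptive MCMC theory. It yields convergence in total variation and, for bounded functions, a strong law of large numbers in place of the original weak law.

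**Keywords:** Adaptive MCMC; Exchange Algorithm; Poisson Equation; Stochastic Approximation Monte Carlo.

## 1 Introduction

Bayesian computation is difficult when the likelihood is known only up to a factor that depends on the parameter. Let the data $y\in\mathcal X$ have density

$$f(y|\theta)=\frac{\varphi(y,\theta)}{\kappa(\theta)},\qquad \theta\in\Theta\subset\mathbb R^d,$$

with respect to a measure $\mu$, where $\kappa(\theta)$ cannot be evaluated. Under a prior density $\pi$, the posterior is

$$\pi_y(\theta)\propto\pi(\theta)\varphi(y,\theta)/\kappa(\theta).$$

The exchange algorithm (Murray et al., 2006) samples $\pi_y$ with the help of exact draws from $f(\cdot|\theta)$. The AEX algorithm of Liang, Jin, Song and Liu (2016), hereafter LJSL, resamples those draws from a parallel run of stochastic approximation Monte Carlo (SAMC; Liang et al., 2007). Their main result, Theorem 3.3, says that AEX is ergodic and obeys a weak law of large numbers. Their proof, the only one we know of, draws on two bodies of work.

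The first is stochastic approximation. LJSL use the theory of Andrieu et al. (2005) to show that the SAMC weights converge, and deduce a law of large numbers for the auxiliary samples. Liang (2009) and Fort et al. (2015) study similar reweighted averages. Atchadé et al. (2013) prove a strong law for a related two-chain sampler, again starting from convergence of the weights.

The second is adaptive MCMC (Roberts and Rosenthal, 2007; Fort et al., 2011). LJSL show that each approximate kernel has its own stationary distribution and that these kernels are asymptotically simultaneously uniformly ergodic. They then apply two general theorems, which they develop for the purpose by coupling.

Two observations let us dispense with both theories.

- The importance weight of an auxiliary sample cancels the SAMC bias for *every* value of the adaptive weights. It therefore suffices that these weights move slowly and stay bounded, and boundedness follows from one quadratic inequality.
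- The auxiliary chain never looks at the target chain. Given the auxiliary path, the target chain is an ordinary inhomogeneous Markov chain, which we compare directly with the exact exchange chain.

The individual tools are known. The Poisson-equation decomposition comes from Benveniste et al. (1990) and Andrieu and Moulines (2006). Laitinen and Vihola (2024) give an accessible account of it and also discuss adaptation by an external process. Tracking a squared distance goes back to Robbins and Monro (1951), and the sign condition (5) below expresses the convexity that Dai and Liu (2020) identified in the Wang–Landau algorithm. For comparison with a limiting kernel, see Mitrophanov (2005), Andrieu et al. (2011) and Alquier et al. (2016). Our contribution is to combine these tools so that the limit of the weights and the stationary distributions of the approximate kernels are never needed.

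Section 2 describes the algorithm and the conditions, Section 3 establishes the theorem, and Section 4 concludes. The Appendix proves the four supporting lemmas.

## 2 The Adaptive Exchange Algorithm

We write $\lambda(h)=\int h\,d\lambda$ and $\varphi_\theta=\varphi(\cdot,\theta)$. Total variation distance is $\|\lambda-\lambda'\|=\sup_B|\lambda(B)-\lambda'(B)|$.

### 2.1 The Exchange Algorithm

For a probability measure $\lambda$ on $\mathcal X$, define a kernel $P_\lambda$ on $\Theta$ as follows. From $\theta$, propose $\theta'$ from a density $q(\theta'|\theta)$, draw $x$ from $\varphi_{\theta'}\,d\lambda/\lambda(\varphi_{\theta'})$, and accept $\theta'$ with probability

$$\min\Big\{1,\ r\,\frac{\varphi_\theta(x)}{\varphi_{\theta'}(x)}\Big\},\qquad r=\frac{\pi(\theta')\varphi(y,\theta')q(\theta|\theta')}{\pi(\theta)\varphi(y,\theta)q(\theta'|\theta)}.$$

As usual, $r=\infty$ if its denominator vanishes, and proposals outside $\Theta$ are rejected. Averaged over $x$, the acceptance probability is

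$$A_\lambda(\theta,\theta')=\frac{\lambda(\min\{\varphi_{\theta'},r\varphi_\theta\})}{\lambda(\varphi_{\theta'})}.\tag{1}$$

We shall assume that $\varphi$ is bounded away from 0 and ∞, so $\mu$ is finite. Rescaling $\varphi$ and $\mu$ does not affect the algorithms, so throughout $0<c\le\varphi\le1$ and $\mu(\mathcal X)=1$.

The exchange algorithm has kernel $P=P_\mu$. By (1), $\pi_y(\theta)q(\theta'|\theta)A_\mu(\theta,\theta')$ is symmetric in $(\theta,\theta')$. Hence $P$ leaves $\pi_y$ invariant.

### 2.2 The Adaptive Exchange Algorithm

Fix points $\theta^{(1)},\dots,\theta^{(m)}\in\Theta$, a positive probability vector $p$, and gains $a_t>0$. The auxiliary state is $\xi=(z,i)\in\mathcal X\times\{1,\dots,m\}$. The adaptive weights are positive, and we work with their logarithms $u\in\mathbb R^m$. Put

$$\rho_u(dz,i)\propto e^{-u^{(i)}}\varphi(z,\theta^{(i)})\,\mu(dz).\tag{2}$$

The SAMC kernel $Q_u$ is a fixed mixture of two Metropolis–Hastings moves with target $\rho_u$. One updates $z$ and does not involve $u$. The other proposes an index $j$ from $T_1(j|i)$ and accepts it with probability

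$$\min\Big\{1,\ e^{u^{(i)}-u^{(j)}}\frac{\varphi(z,\theta^{(j)})T_1(i|j)}{\varphi(z,\theta^{(i)})T_1(j|i)}\Big\}.$$

Let $\mathcal K_s\subset\operatorname{int}\mathcal K_{s+1}$, $s\ge0$, be compact sets with union $\mathbb R^m$, and let $e_i$ be the $i$th unit vector. Start from any $\theta_0$, $\xi_0$ and $u_0\in\mathcal K_0$, with $\sigma_0=0$. Iteration $t$ has two parts.

**Part 1: Auxiliary chain**

1. Draw $\xi_t'=(z_t',J_t')$ from $Q_{u_{t-1}}(\xi_{t-1},\cdot)$, and put $u_t'=u_{t-1}+a_t(e_{J_t'}-p)$.
2. If $u_t'\in\mathcal K_{\sigma_{t-1}}$, set $(u_t,\xi_t,\sigma_t)=(u_t',\xi_t',\sigma_{t-1})$. Otherwise a *truncation* occurs at time $t$: reset $(u_t,\xi_t)$ to a possibly random point with $u_t\in\mathcal K_0$, and set $\sigma_t=\sigma_{t-1}+1$.
3. Writing $\xi_t=(z_t,J_t)$, form

$$W_t=\frac{\exp(u_t^{(J_t)})}{\varphi(z_t,\theta^{(J_t)})},\qquad \mu_t=\frac{\sum_{j\le t}W_j\delta_{z_j}}{\sum_{j\le t}W_j}.$$

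**Part 2: Target chain**

4. Draw $\theta_t$ from $P_{\mu_t}(\theta_{t-1},\cdot)$.

Two remarks are in order.

- Step 4 resamples $z_j$ with probability proportional to $W_j\varphi_{\theta'}(z_j)$. It is therefore exactly steps 4–6 of LJSL.
- The maps $u\mapsto Q_u(\xi,\cdot)$ and $u\mapsto\rho_u$ are Lipschitz in total variation on compact sets, uniformly in $\xi$. Indeed, $s\mapsto\min\{1,be^s\}$ is 1-Lipschitz for every $b\ge0$, and $\rho_u$ is a mixture of $m$ fixed distributions with smooth coefficients.

### 2.3 Conditions

**(A₁)** The gains are nonincreasing and $\sum_t a_t^2<\infty$.

**(A₂)** For each compact $K\subset\mathbb R^m$ there are $l\ge1$, $\delta>0$ and a probability measure $\nu$ such that $Q_u^l(\xi,\cdot)\ge\delta\nu$ for all $u\in K$ and all $\xi$.

**(A₃)** $\Theta$ is compact and $\pi$ is bounded. The function $\varphi$ is measurable, bounded away from 0 and ∞, and continuous in $\theta$ for each $z$.

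**(A₄)** There are $\delta_q,\epsilon_q>0$ such that $q(\theta'|\theta)\ge\epsilon_q$ whenever $|\theta-\theta'|\le\delta_q$. Also, $P$ is irreducible: for some nonzero measure $\psi$, every set of positive $\psi$-measure can be reached from every $\theta$.

The hypotheses of LJSL's Theorem 3.3 imply all four conditions. Their requirement that $\sum a_t^\eta<\infty$ for some $\eta\in(1,2]$ gives square-summability, and their continuous prior is bounded on $\Theta$. They state (A₂) with the constants chosen before $K$, whereas we allow the constants to depend on $K$. We do not need their further assumptions that $\sum a_t=\infty$, that $\mathcal X$ is compact, that $P$ is aperiodic, or that $\varphi$, $\pi$ and $q$ are continuously differentiable.

## 3 Convergence of the Adaptive Exchange Algorithm

Section 3.1 treats chains whose kernels converge, Section 3.2 shows that $\mu_t$ approaches $\mu$, and Section 3.3 combines the two. We use three textbook facts.

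- *Doeblin's bound.* If $Q^l(\xi,\cdot)\ge\delta\nu$ for all $\xi$ and $\rho Q=\rho$, then $\|Q^k(\xi,\cdot)-\rho\|\le(1-\delta)^{\lfloor k/l\rfloor}$ (Meyn and Tweedie, 2009, Section 16.2).
- *Martingale convergence.* If $D_t$ are uniformly bounded martingale differences and $\sum b_t^2<\infty$, then $\sum b_tD_t$ converges almost surely.
- *Kronecker's lemma.* If $\sum x_t/t$ converges, then $n^{-1}\sum_{t\le n}x_t\to0$.

### 3.1 Markov Chains with Converging Kernels

The first lemma is a standard perturbation statement. It asks nothing of the approximating kernels except that they converge.

**Lemma 3.1.** *Let $P$ be a kernel with invariant distribution $\pi_y$, and suppose $P^l(\theta,\cdot)\ge\delta\nu$ for all $\theta$, for some $l\ge1$, $\delta>0$ and probability measure $\nu$. Let $(\theta_t)$ be a Markov chain with nonrandom kernels $P_t$ such that*

$$\varepsilon_t=\sup_\theta\|P_t(\theta,\cdot)-P(\theta,\cdot)\|\to0.$$

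*Then $\|\mathcal L(\theta_t)-\pi_y\|\to0$, and $n^{-1}\sum_{t\le n}g(\theta_t)\to\pi_y(g)$ almost surely for each bounded measurable $g$.*

### 3.2 Convergence of the Weighted Auxiliary Samples

Call a measurable function $F_u(\xi)$ *regular* if, on each compact set of values of $u$, it is bounded and Lipschitz in $u$, uniformly in $\xi$. Put

$$\bar F_t=F_{u_t}(\xi_t)-\rho_{u_t}(F_{u_t}).$$

Call an interval of times $[k,n]$ a *$K$-run* if $u_k,\dots,u_n\in K$ and no truncation occurs at times $k+1,\dots,n$.

**Lemma 3.2.** *Assume (A₁)–(A₃). Let $F$ be regular, $K$ compact, and $(b_t)$ positive, nonincreasing and square-summable. Then, almost surely,*

$$\lim_{k\to\infty}\ \sup_{n:\,[k,n]\text{ is a }K\text{-run}}\ \Big|\sum_{t=k}^n b_t\bar F_t\Big|=0,\tag{3}$$

*where an empty supremum is zero.*

We apply this lemma twice under (A₁)–(A₃), first with $b_t=a_t$ and then with $b_t=1/t$.

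*The weights stay bounded.* Let $u_*$ have coordinates $\log\{\kappa(\theta^{(i)})/p_i\}$. Write $v=u-u_*$ and $v_t=u_t-u_*$, and take the regular function

$$F_u(z,i)=\langle v,\,e_i-p\rangle.\tag{4}$$

Under $\rho_u$, the index $i$ has probability proportional to $p_ie^{-v^{(i)}}$. Therefore

$$\rho_u(F_u)=\frac{\sum_{i,j}p_ip_j\,(v^{(i)}-v^{(j)})(e^{-v^{(i)}}-e^{-v^{(j)}})}{2\sum_ip_ie^{-v^{(i)}}}\le0.\tag{5}$$

If no truncation occurs at time $t$, it follows that

$$|v_t|^2-|v_{t-1}|^2\le2\langle v_t,v_t-v_{t-1}\rangle=2a_tF_{u_t}(\xi_t)\le2a_t\bar F_t.\tag{6}$$

Choose $R\ge1$ with $|u-u_*|\le R$ on $\mathcal K_0$. Let $K$ be the closed ball of radius $R+2$ about $u_*$. By compactness, $K\subset\mathcal K_s$ for all large $s$.

Consider a path that satisfies (3) with $b_t=a_t$, and suppose it has infinitely many truncations. Choose a truncation time $k$ so late that $K\subset\mathcal K_{\sigma_k}$, $a_k\le1/2$, and $\sum_{t=k+1}^na_t\bar F_t\le1/2$ on every $K$-run $[k+1,n]$. Note that $|v_k|\le R$.

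We show by induction that, at every time $n>k$, there is no truncation and $|v_n|\le R+1$. Suppose this holds at all times strictly between $k$ and $n$. Since $|u_n'-u_{n-1}|\le2a_n\le1$, we have $u_n'\in K$, so there is no truncation at time $n$. Thus $[k+1,n]$ is a $K$-run, and summing (6) gives

$$|v_n|^2\le R^2+1\le(R+1)^2.$$

This completes the induction and contradicts the supposition of infinitely many truncations. Hence $\sigma_t$ is almost surely bounded. So is $u_t$, because $u_t\in\mathcal K_{\sigma_t}$.

*The weighted averages converge.* For a bounded measurable $h$ on $\mathcal X$, now take the regular function

$$F_u(z,i)=\frac{e^{u^{(i)}}}{\varphi(z,\theta^{(i)})}\,\{h(z)-\mu(h)\}.$$

The first factor cancels the density in (2), so $\rho_u(F_u)=0$ *for every* $u$. Hence $\bar F_t=W_t\{h(z_t)-\mu(h)\}$.

Apply Lemma 3.2 with $b_t=1/t$ to each closed ball of integer radius about the origin. Almost surely, one of these balls $K$ contains every $u_t$, and every sufficiently late interval is a $K$-run. By (3), the series $\sum\bar F_t/t$ is Cauchy, so Kronecker's lemma gives

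$$\frac1n\sum_{t\le n}W_t\{h(z_t)-\mu(h)\}\to0.$$

Since $(u_t)$ is bounded and $\varphi\le1$, we have $\inf_tW_t>0$. Dividing by $n^{-1}\sum_{t\le n}W_t$ proves the following.

**Lemma 3.3.** *Under (A₁)–(A₃), $\mu_t(h)\to\mu(h)$ almost surely for each bounded measurable $h$.*

Since $\sum W_t=\infty$, adding a finite initial stock of weighted samples would not change this limit.

### 3.3 Convergence of AEX

It remains to check the two hypotheses of Lemma 3.1. The first is the conclusion of LJSL's Lemma 3.2, which we prove afresh.

**Lemma 3.4.** *Under (A₁)–(A₃), $\sup_\theta\|P_{\mu_t}(\theta,\cdot)-P(\theta,\cdot)\|\to0$ almost surely.*

The second concerns only the exact exchange kernel.

**Lemma 3.5.** *Assume (A₃) and (A₄), and fix $\theta_0\in\Theta$. There is a measurable set $\Theta_0\subset\Theta$ that contains $\theta_0$, with $\Theta\setminus\Theta_0$ Lebesgue-null, such that $P^l(\theta,\cdot)\ge\delta\nu$ for all $\theta\in\Theta_0$. Here $l\ge1$, $\delta>0$, and $\nu$ is a probability measure on $\Theta_0$.*

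Proposals have densities, so no kernel $P_\lambda$ leaves $\Theta_0$. Since also $\pi_y(\Theta_0)=1$, we may take $\Theta_0$ as the state space.

Now condition on the entire auxiliary path. Part 1 does not depend on Part 2, so $(\theta_t)$ becomes a Markov chain with the nonrandom kernels $P_{\mu_t}$. By Lemmas 3.4 and 3.5, Lemma 3.1 applies for almost every auxiliary path. Integrating over that path preserves the almost sure limit. It also preserves the total variation limit, by bounded convergence and the inequality

$$\|\mathcal L(\theta_t)-\pi_y\|\le E\,\|\mathcal L(\theta_t\mid\text{auxiliary path})-\pi_y\|.$$

This proves the main result, which contains Theorem 3.3 of LJSL.

**Theorem 3.1 (Ergodicity and strong law).** *Assume (A₁)–(A₄). From every starting point, the AEX algorithm satisfies $\|\mathcal L(\theta_t)-\pi_y\|\to0$. Moreover, for each bounded measurable $g$,*

$$\frac1n\sum_{t=1}^ng(\theta_t)\to\int_\Theta g(\theta)\pi_y(\theta)\,d\theta\qquad\text{almost surely.}$$

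## 4 Conclusion

Under (A₁)–(A₄), the validity of AEX does not depend on SAMC learning the normalizing constants. The theorem holds even for summable gains, when the weights need not approach their intended values. No rate is required in Lemma 3.4, which is why a strong law is available. Our argument gives no rate of convergence for AEX and, like the original, relies on a compact parameter space and two-sided bounds on $\varphi$.

## Appendix: Proofs

**Proof of Lemma 3.1.** Replace $P_{t+1},\dots,P_{t+k}$ by $P$ one at a time and use Doeblin's bound. This gives

$$\|\mathcal L(\theta_{t+k})-\pi_y\|\le\varepsilon_{t+1}+\dots+\varepsilon_{t+k}+(1-\delta)^{\lfloor k/l\rfloor}.$$

Letting $t\to\infty$ and then $k\to\infty$ proves the first claim.

The function $G=\sum_{k\ge0}\{P^kg-\pi_y(g)\}$ is bounded and satisfies $G-PG=g-\pi_y(g)$. Hence

$$g(\theta_t)-\pi_y(g)=\{G(\theta_t)-G(\theta_{t+1})\}+\{G(\theta_{t+1})-P_{t+1}G(\theta_t)\}+(P_{t+1}-P)G(\theta_t).$$

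The first term telescopes. The second is a bounded martingale difference, so its averages vanish almost surely by martingale convergence and Kronecker's lemma. The third is $O(\varepsilon_{t+1})$. ∎

**Proof of Lemma 3.2.** Regard $Q_u$ and $\rho_u$ as operators on bounded measurable functions with the supremum norm. By (A₂) and Doeblin's bound,

$$Z_u=(I-Q_u+\rho_u)^{-1}=I+\sum_{j\ge1}(Q_u^j-\rho_u)$$

is bounded uniformly on $K$. It is also Lipschitz there, because

$$Z_u-Z_{\tilde u}=Z_u(Q_u-Q_{\tilde u}-\rho_u+\rho_{\tilde u})Z_{\tilde u}.$$

So $G_u=Z_uF_u$ is bounded and Lipschitz on $K$, and $G_u-Q_uG_u=F_u-\rho_u(F_u)$.

Using the state $\xi'_{t+1}$ drawn *before* any truncation, define

$$D_{t+1}=1_K(u_t)\{G_{u_t}(\xi'_{t+1})-Q_{u_t}G_{u_t}(\xi_t)\}.$$

These are uniformly bounded martingale differences, so $M_n=\sum_{1\le t<n}b_tD_{t+1}$ converges almost surely.

Let $[k,n]$ be a $K$-run and put $g_t=G_{u_t}(\xi_t)$. For $k\le t<n$ we have $\xi_{t+1}=\xi'_{t+1}$, so

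$$\bar F_t=D_{t+1}+(g_t-g_{t+1})+\{G_{u_{t+1}}(\xi_{t+1})-G_{u_t}(\xi_{t+1})\}.$$

The last term is $O(a_{t+1})$. Since $b_t$ is nonincreasing, summation by parts gives $\sum_{t=k}^{n-1}b_t(g_t-g_{t+1})=O(b_k)$. The remaining summand $b_n\bar F_n$ is also $O(b_k)$. Therefore, with $C$ independent of $k$ and $n$,

$$\Big|\sum_{t=k}^nb_t\bar F_t\Big|\le|M_n-M_k|+Cb_k+C\sum_{t\ge k}b_ta_{t+1}.$$

The series $\sum b_ta_{t+1}$ converges by the Cauchy–Schwarz inequality. Hence the right side tends to zero as $k\to\infty$, uniformly in $n\ge k$. ∎

**Proof of Lemma 3.4.** Capping $r$ at $1/c$ does not change (1). For $\gamma=(\theta,\theta',r)$ in the compact set $\Gamma=\Theta^2\times[0,1/c]$, put

$$h_\gamma=\min\{\varphi_{\theta'},r\varphi_\theta\},\qquad\Delta_t=\sup_{\gamma\in\Gamma}|\mu_t(h_\gamma)-\mu(h_\gamma)|.$$

This family includes $\varphi_{\theta'}$, at $r=1/c$. The denominator in (1) is at least $c$ and the ratio is at most 1, so

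$$\sup_\theta\|P_{\mu_t}(\theta,\cdot)-P(\theta,\cdot)\|\le\sup_{\theta,\theta'}|A_{\mu_t}-A_\mu|\le2\Delta_t/c.$$

To show that $\Delta_t\to0$, we use the classical argument for uniform laws of large numbers (cf. Ferguson, 1996, Chapter 16). Let

$$\omega_k(z)=\sup_{|\gamma-\gamma'|<1/k}|h_\gamma(z)-h_{\gamma'}(z)|\le1.$$

For each $z$, the map $\gamma\mapsto h_\gamma(z)$ is uniformly continuous. So $\omega_k\to0$ pointwise, and $\omega_k$ is measurable because the supremum can be taken over a countable dense set. If $\Gamma_k$ is a finite set whose open $1/k$-balls cover $\Gamma$, then

$$\Delta_t\le\max_{\gamma\in\Gamma_k}|\mu_t(h_\gamma)-\mu(h_\gamma)|+\mu_t(\omega_k)+\mu(\omega_k).$$

By Lemma 3.3, almost surely $\limsup_t\Delta_t\le2\mu(\omega_k)$ for every $k$. Finally, $\mu(\omega_k)\to0$ by bounded convergence. ∎

**Proof of Lemma 3.5.** Partition $\Theta$ into finitely many measurable cells of diameter at most $\delta_q$, on each of which $\pi$ is either positive or identically zero. For $\theta,\theta'$ in the same cell, the bound $A_\mu\ge\min\{1,cr\}$ and (A₄) give

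$$q(\theta'|\theta)A_\mu(\theta,\theta')\ge\begin{cases}c^2\epsilon_q\,\pi(\theta')/\sup\pi&\text{if }\pi>0\text{ on the cell},\\ \epsilon_q&\text{otherwise.}\end{cases}$$

Thus every cell $B$ of positive Lebesgue measure carries a nonzero measure $\lambda_B$ with $P(\theta,\cdot)\ge\lambda_B$ for all $\theta\in B$. Let $\Theta_0$ be the union of these cells and $\{\theta_0\}$. If $\theta_0$ lies in none of them, treat $\{\theta_0\}$ as one more cell $B$, with $\lambda_B=P(\theta_0,\cdot)$.

A null cell cannot be entered from outside, so it has $\psi$-measure zero. Hence some non-null cell $D$ has $\psi(D)>0$ and can be reached from every state. For each cell $B$ of $\Theta_0$, it follows that $\lambda_BP^n(D)>0$ for some $n$. The same then holds for all larger $n$, because $P(\theta,D)\ge\lambda_D(D)>0$ on $D$. Taking one $n$ that serves all the cells, we obtain

$$P^{n+2}(\theta,\cdot)\ge\Big\{\min_B\lambda_BP^n(D)\Big\}\lambda_D\qquad\text{for all }\theta\in\Theta_0.\qquad∎$$
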